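# A Level-Crossing Proof of the Asymptotic Bias Bounds for SAEM with Biased MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

When stochastic approximation expectation maximization (SAEM) is driven by an asymptotically biased Markov chain, its iterates need not approach a stationary point. Gruffaz et al. (2024) bound the limiting error in terms of the bias and the smoothness of the likelihood. Their proof adapts one by Tadić and Doucet (2017), which combines chain recurrence for perturbed flows with descent estimates over time windows. In this work, we obtain all three parts of their theorem, with the same exponents, from one elementary level-crossing lemma. We apply it first to the Lyapunov function $V$ and then to $V+\kappa|\nabla V|^2$. No continuous-time dynamics is needed. The quantitative Sard estimate is proved as well, so the only results quoted are textbook properties of semialgebraic sets and, in the analytic case, the Łojasiewicz inequalities.

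## 1 INTRODUCTION

Latent variable models are commonly fitted by maximizing the marginal log-likelihood

$$
l(\theta)\triangleq\log\int_{\mathcal Z}p(y,z\mid\theta)\,\mathrm dz,
$$

where $y$ is the observation, $z$ the latent variable, and $\theta\in\Theta$ the parameter. The expectation maximization algorithm (EM; Dempster et al., 1977) requires a posterior expectation at every iteration. When this is intractable, one can track it by stochastic approximation (SA; Delyon et al., 1999), with samples from Markov chain Monte Carlo (MCMC; Kuhn and Lavielle, 2004).

Samplers such as the unadjusted Langevin algorithm leave a persistent bias $\beta$ in this expectation. The main theorem of Gruffaz et al. (2024, Theorem 1) bounds, in terms of $\beta$, the limiting distance to the stationary points, the limiting gradient, and the oscillation of the objective. Its proof is a list of modifications to the analysis of biased gradient search by Tadić and Doucet (2017), and has two separate halves. The qualitative half passes to a differential inclusion and uses three results on chain-recurrent sets (Benaïm, 1999; Benaïm et al., 2012; Hurley, 1995). The quantitative half expands the objective over time windows and carries the errors through several lemmas. It also quotes the quantitative Sard theorem of Yomdin (1983) and the Łojasiewicz inequalities.

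Our starting point is that a perturbed descent method cannot keep climbing through a level on which the gradient is large. This idea is not new. It underlies the direct Lyapunov method of Zavriev and Perevozchikov (1990) and Solodov and Zavriev (1998). Closest to our work, Bolte et al. (2024) use it to show that the objective values of inexact subgradient methods approach the near-critical values. They treat deterministic, semialgebraic problems through a differential inclusion, and pass from values to points using invariant sets and estimates of travel times. For a smooth objective, we show that this last step is a second instance of the same crossing argument.

**Contributions** We give a short, complete proof of the theorem (Section 3), in three steps.

1. A change of variables that tends to zero removes the Markovian noise (Lemma 2).
2. For *any* $C^1$ function, each limiting value along the iterates is attained at a cluster point where the bias can offset the drift (Lemma 3). Applied to $V$, this bounds the oscillation of $V$ by the measure of its near-critical values. Applied to $V+\kappa|\nabla V|^2$, it bounds the gradient in terms of that oscillation (Lemma 4).
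3. The near-critical values have small measure (Lemma 5).

The qualitative half of the theorem then follows by compactness.

Step 1 is a form of the noise decomposition of Wang et al. (1996). Step 3 is classical and is proved here for completeness. Modifying an objective by a multiple of its squared gradient is also a familiar device in optimization (see, *e.g.*, Stella et al., 2017). Our contribution is its use in Step 2, and the resulting proof.

## 2 BACKGROUND

### 2.1 Expectation-Maximization

We work under the assumptions of Gruffaz et al. (2024) and keep their labels. The observation $y$ is fixed throughout.

**H1.** The sets $\Theta$ and $\mathcal Z$ are open, and

$$
p(y,z\mid\theta)=h_0(y,z)\exp\big(S(z)^\top\phi(\theta)-\psi(\theta)\big),
$$

with $S:\mathcal Z\to\mathbb R^d$ continuous and $\phi,\psi$ of class $C^1$.

**H2.** For every $s\in\mathbb R^d$, the function $L(s,\theta)\triangleq s^\top\phi(\theta)-\psi(\theta)$ attains its maximum over $\Theta$ at a point $\hat\theta(s)$.

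Writing $\bar s(\theta)\triangleq\int S(z)\,p(z\mid y,\theta)\,\mathrm dz$, one EM step maps $s$ to $\bar s(\hat\theta(s))$.

### 2.2 EM as a Root Finding Problem

The mean field, the Lyapunov function, and the stationary set are

$$
h(s)\triangleq\bar s(\hat\theta(s))-s,\qquad V(s)\triangleq-l(\hat\theta(s)),\qquad \mathsf S\triangleq\{s:\nabla V(s)=0\}.
$$

**H3.** The maps $\hat\theta,l,\phi,\bar s,\psi$ are $C^p$ for an integer $p>d$. There are $\lambda_m,\lambda_M>0$ such that, for every $s$, the symmetric matrix

$$
A(s)\triangleq-\partial_s\hat\theta(s)^\top\,\partial^2_\theta L(s,\hat\theta(s))\,\partial_s\hat\theta(s)
$$

has its eigenvalues in $[\lambda_m,\lambda_M]$.

The minus sign is missing in the original statement. It is evidently intended, since $\partial^2_\theta L$ is negative semidefinite at a maximum. The next identity is due to Delyon et al. (1999).

**Lemma 1.** *Under H1–H3, $V$ is $C^p$, $h$ is continuous, and $\nabla V=-Ah$. In particular,*

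$$
\langle\nabla V,h\rangle\le-\lambda_m|h|^2,\qquad|\nabla V|\le\lambda_M|h|.\tag{1}
$$

*Proof.* The regularity follows from H3. Jensen's inequality gives

$$
l(\theta')-l(\theta)\ge L(\bar s(\theta),\theta')-L(\bar s(\theta),\theta),
$$

with equality at $\theta'=\theta$. Hence $\nabla l(\theta)=\partial_\theta L(\bar s(\theta),\theta)$. Subtracting the first-order condition $\partial_\theta L(s,\hat\theta(s))=0$ yields $\nabla l(\hat\theta(s))=(\partial_\theta\phi)^\top h(s)$. Differentiating the same condition in $s$ yields $(\partial_\theta\phi)^\top=-\partial_\theta^2L\,\partial_s\hat\theta$. Therefore $\nabla V=-(\partial_s\hat\theta)^\top(\partial_\theta\phi)^\top h=-Ah$. ∎

### 2.3 Stochastic Approximation with Biased Dynamics

Let the stepsizes $(\gamma_n)$ and the sampler parameters $(\eta_n)$ be nonincreasing sequences in $(0,1]$. Given Markov kernels $\Pi_s^\eta$, the algorithm is

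$$
Z_{n+1}\sim\Pi_{s_n}^{\eta_{n+1}}(Z_n,\cdot),\qquad s_{n+1}=s_n+\gamma_{n+1}\big(S(Z_{n+1})-s_n\big).
$$

**H4.** Each $\Pi_s^\eta$ has a unique stationary distribution $\pi_{s,\eta}$, under which $S$ is integrable.

Define the noise $e_n\triangleq S(Z_{n+1})-\pi_{s_n,\eta_{n+1}}(S)$ and the bias $\beta_n\triangleq\pi_{s_n,\eta_{n+1}}(S)-\bar s(\hat\theta(s_n))$. Then

$$
s_{n+1}=s_n+\gamma_{n+1}\big(h(s_n)+e_n+\beta_n\big).\tag{2}
$$

**H5.** $\beta\triangleq\limsup_n|\beta_n|<\infty$.

## 3 ASYMPTOTIC ANALYSIS

### 3.1 Technical Assumptions

Set $a(n,t)\triangleq\max\{k\ge n:\sum_{i=n}^{k-1}\gamma_i\le t\}$.

**A1.** $\gamma_n\to0$, $\sum_n\gamma_n=\infty$, and $\limsup_n|\gamma_{n+1}^{-1}-\gamma_n^{-1}|<\infty$.

**A2.** For each $t>0$, almost surely on $\{\sup_n|s_n|<\infty\}$,

$$
\lim_{n\to\infty}\ \max_{n\le k<a(n,t)}\Big|\sum_{i=n}^k\gamma_ie_i\Big|=0.
$$

The last assumption is used only in part (III) below.

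**A3.** $V$ is real analytic on $\mathbb R^d$.

### 3.2 Main Result

For a compact set $Q\subset\mathbb R^d$, let $\Lambda_Q$ be the event that $s_n\in Q$ for all large $n$.

**Theorem 1** (Gruffaz et al., 2024). *Assume H1–H5 and A1–A2. Fix a compact set $Q\subset\mathbb R^d$ and put $q\triangleq(p-d)/(p-1)$. The following bounds hold almost surely on $\Lambda_Q$.*

*(I) For a nondecreasing $\psi_Q:[0,\infty)\to[0,\infty)$ with $\lim_{t\to0}\psi_Q(t)=\psi_Q(0)=0$,*

$$
\limsup_n\operatorname{dist}(s_n,\mathsf S)\le\psi_Q(\beta).
$$

*(II) For a constant $K_Q\in(0,\infty)$,*

$$
\limsup_n|\nabla V(s_n)|\le K_Q\beta^{q/2},\qquad\limsup_nV(s_n)-\liminf_nV(s_n)\le K_Q\beta^q.
$$

*(III) If A3 also holds, then for constants $r_Q\in(0,1)$ and $L_Q\in(0,\infty)$,*

$$
\begin{aligned}
\limsup_n|\nabla V(s_n)|&\le L_Q\beta^{1/2},\\
\limsup_n\operatorname{dist}(V(s_n),V(\mathsf S))&\le L_Q\beta,\\
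\limsup_n\operatorname{dist}(s_n,\mathsf S)&\le L_Q\beta^{r_Q}.
\end{aligned}
$$

*The function $\psi_Q$ and the constants are deterministic and do not depend on the bias, the kernels, or the stepsizes.*

*Proof.* The proof is given in Appendix A. ∎

As in the original proof, $\psi_Q$ and the constants are determined by $V$, $Q$, and the parameters $p,\lambda_m,\lambda_M$ of H3. The bias is not required to be small.

The three distance bounds presuppose $\mathsf S\ne\emptyset$, as they do implicitly in the original statement, since otherwise the distances are infinite. The other bounds are proved without this condition. We never assume that $\mathsf S$ meets $Q$.

## 4 DISCUSSIONS

In this work, the asymptotic analysis of SAEM with biased MCMC was reduced to a one-step inequality, read at the times when a function crosses a level upward. The dynamical part of the proof (Lemmas 2–4) uses only (1), the continuity of $h$, and two derivatives of $V$. It therefore applies to any SA scheme of the form (2) with these properties under H5 and A1–A2. Higher smoothness enters only through Lemma 5, which does not involve the algorithm.

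We have not considered the separate finite-time guarantee of Gruffaz et al. (2024, Theorem 2), which rests on different assumptions.

## A PROOFS

### A.1 Auxiliary Lemmas

We work under the assumptions of Theorem 1. Fix a sample path in $\Lambda_Q$ on which $\beta<\infty$ and the limit in A2 holds for $t=2$. From here on, the argument is deterministic. Let $\Omega\subset Q$ be the nonempty compact set of cluster points of $(s_n)$.

We first remove the noise.

**Lemma 2.** *There are sequences $(x_n)$ and $(b_n)$ with $x_n-s_n\to0$, $\limsup_n|b_n|=\beta$, and*

$$
x_{n+1}=x_n+\gamma_{n+1}\big(h(x_n)+b_n\big).\tag{3}
$$

*Proof.* Split the indices into blocks $[n_j,n_{j+1})$, where $n_0=0$ and $n_{j+1}=a(n_j,2)$. The stepsizes in each block sum to a number in $(1,2]$. Let $m_n$ be the $\gamma$-weighted mean of the $e_i$ over the block containing $n$, and set

$$
u_n\triangleq\sum_{i<n}\gamma_i(e_i-m_i),\qquad x_n\triangleq s_n-u_n.
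$$

By A2, $m_n\to0$. Complete blocks contribute nothing to $u_n$, so A2 also gives $u_n\to0$. By (2), equation (3) holds with

$$
b_n=\beta_n+\big(h(s_n)-h(x_n)\big)+m_n+(\gamma_n^{-1}-\gamma_{n+1}^{-1})(u_{n+1}-u_n).
$$

The last three terms tend to zero, by A1 and the uniform continuity of $h$ on bounded sets. ∎

**Lemma 3 (Level crossing).** *For $W\in C^1(\mathbb R^d)$, put $G\triangleq\langle\nabla W,h\rangle+\beta|\nabla W|$. Every $c\in[\min_\Omega W,\max_\Omega W]$ equals $W(x)$ for some $x\in\Omega$ with $G(x)\ge0$.*

*Proof.* The sequence $(x_n)$ is bounded, has cluster set $\Omega$, and satisfies $x_{n+1}-x_n=O(\gamma_{n+1})$. Write $w_n=W(x_n)$. Then $w_{n+1}-w_n\to0$, and a first-order expansion using (3) gives

$$
\frac{w_{n+1}-w_n}{\gamma_{n+1}}\le G(x_n)+o(1).\tag{4}
$$

The compact set $E\triangleq W(\Omega\cap\{G\ge0\})$ is nonempty. Otherwise $\limsup_nG(x_n)<0$, and (4) together with $\sum_n\gamma_n=\infty$ would force the bounded sequence $(w_n)$ to $-\infty$. This settles the case where $W$ is constant on $\Omega$.

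If $W$ is not constant on $\Omega$, take $c$ strictly between $\min_\Omega W=\liminf_n w_n$ and $\max_\Omega W=\limsup_n w_n$. Then $w_n\le c<w_{n+1}$ for infinitely many $n$. Along a subsequence of these indices, $x_n$ converges to some $x\in\Omega$. We have $W(x)=c$, and $G(x)\ge0$ by (4). Thus $c\in E$. The two endpoints belong to $E$ because $E$ is closed. ∎

Define the compact set of near-critical values and the interval of limiting values by

$$
\Gamma(\varepsilon)\triangleq\{V(x):x\in Q,\ |\nabla V(x)|\le\varepsilon\},\qquad I\triangleq[\min_\Omega V,\ \max_\Omega V].
$$

The length $|I|$ equals $\limsup_nV(s_n)-\liminf_nV(s_n)$. Since $p\ge2$, we may fix $B>0$ bounding the operator norm of $\nabla^2V$ on $Q$. Set

$$
\kappa\triangleq\frac{\lambda_m}{4B\lambda_M},\qquad c_0\triangleq\frac{3\lambda_M^2}{\lambda_m}.
$$

**Lemma 4.** *We have*

$$
I\subset\Gamma(c_0\beta)\qquad\text{and}\qquad\max_\Omega|\nabla V|^2\le c_0^2\beta^2+|I|/\kappa.
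$$

*Proof.* Let $W$ be either $V$ or $V+\kappa|\nabla V|^2$. On $Q$, we have $|\nabla W-\nabla V|\le2\kappa B|\nabla V|\le\frac12\lambda_m|h|$. Hence, by (1), the function $G$ of Lemma 3 satisfies

$$
G\le-\tfrac12\lambda_m|h|^2+\tfrac32\lambda_M\beta|h|\qquad\text{on }Q.
$$

At a point of $Q$ where $G\ge0$, this gives $|h|\le3\lambda_M\beta/\lambda_m$, and therefore $|\nabla V|\le c_0\beta$.

Lemma 3 with $W=V$ now gives the first claim. For the second, take any $x\in\Omega$. Lemma 3 with $W=V+\kappa|\nabla V|^2$ provides $x'\in\Omega$ with $W(x')=W(x)$ and $|\nabla V(x')|\le c_0\beta$. Thus

$$
\kappa|\nabla V(x)|^2=\kappa|\nabla V(x')|^2+V(x')-V(x)\le\kappa c_0^2\beta^2+|I|.\qquad∎
$$

It remains to estimate $\Gamma(\varepsilon)$. Below, $\operatorname{Leb}$ is Lebesgue measure on $\mathbb R$. The letter $C$ denotes a positive constant, possibly different at each occurrence, determined by $V,Q,p,\lambda_m,\lambda_M$.

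**Lemma 5 (Yomdin; Łojasiewicz).**

*(a) For all $\varepsilon\ge0$, $\operatorname{Leb}\Gamma(\varepsilon)\le C\varepsilon^q$.*

*(b) Under A3, $\operatorname{Leb}\Gamma(\varepsilon)\le C\varepsilon$ for all $\varepsilon\ge0$. If moreover $\mathsf S\neq\emptyset$, there is $\alpha\in(0,1]$ such that, for all $x\in Q$,*

$$
\operatorname{dist}(V(x),V(\mathsf S))\le C|\nabla V(x)|,\qquad\operatorname{dist}(x,\mathsf S)\le C|\nabla V(x)|^\alpha.\tag{5}
$$

### A.2 Proof of Lemma 5

**Proof of (a)** We follow the reduction to polynomials of Yomdin (1983). The polynomial case is handled with a curve that selects one point on each level, in the spirit of D'Acunto and Kurdyka (2006). We use three standard facts (van den Dries, 1998, Chapters 2, 3 and 7).

- **(S1)** A set defined by a first-order formula built from polynomial inequalities in real variables is semialgebraic.
- **(S2)** If $X\subset\mathbb R^k\times\mathbb R$ is semialgebraic, each fiber $X_v\subset\mathbb R$ is a union of points and intervals whose number is bounded independently of $v\in\mathbb R^k$.
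- **(S3)** A semialgebraic function on an interval is differentiable outside a finite set.

*Claim.* There is $N=N(d,p)$ such that, for every polynomial $P$ on $\mathbb R^d$ of degree less than $p$, the set

$$
T_P\triangleq\{P(u):u\in[0,1]^d,\ |\nabla P(u)|\le1\}
$$

is covered by $N$ intervals of length $d$.

For $t\in T_P$, let $\xi_P(t)$ be the lexicographically smallest point of the compact set $\{u\in[0,1]^d:P(u)=t,\ |\nabla P(u)|\le1\}$. Identifying $P$ with its coefficients, this is a semialgebraic function of $(P,t)$ by (S1). By (S2) and (S3), all but finitely many $t\in T_P$ are interior points of $T_P$ at which $\xi_P$ is differentiable. At such points, differentiating $P(\xi_P(t))=t$ gives

$$
1=\langle\nabla P(\xi_P(t)),\xi_P'(t)\rangle\le\sum_{i=1}^d|\xi'_{P,i}(t)|.
$$

So $T_P$ is the union of the finite exceptional set and the $2d$ sets of nonexceptional points where $\pm\xi'_{P,i}\ge1/d$. By (S1), each of these sets is the fiber over $P$ of a fixed semialgebraic set. By (S2), each therefore consists of boundedly many points and intervals. An interval on which $\pm\xi'_{P,i}\ge1/d$ has length at most $d$, because $\xi_{P,i}$ takes values in $[0,1]$. This proves the claim.

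Now let $0<\varepsilon\le1$ and $\rho\triangleq\varepsilon^{1/(p-1)}$. Cover $Q$ by at most $C\rho^{-d}$ cubes $v+\rho[0,1]^d$, each meeting $Q$. For one such cube, let $P$ be the Taylor polynomial of degree $p-1$ at $0$ of $u\mapsto V(v+\rho u)$. With a constant $C_1$ independent of $\rho$ and of the cube, we have for $u\in[0,1]^d$

$$
|V(v+\rho u)-P(u)|\le C_1\rho^p,\qquad|\rho\nabla V(v+\rho u)-\nabla P(u)|\le C_1\rho^p.
$$

If $|\nabla V(v+\rho u)|\le\varepsilon=\rho^{p-1}$, then $|\nabla P(u)|\le(C_1+1)\rho^p$. Apply the claim to $P/((C_1+1)\rho^p)$, rescale, and enlarge each interval by $C_1\rho^p$ at both ends. This covers the part of $\Gamma(\varepsilon)$ coming from the cube by $N$ intervals of length $C\rho^p$. Summing over the cubes gives

$$
\operatorname{Leb}\Gamma(\varepsilon)\le C\rho^{p-d}=C\varepsilon^q.
$$

The case $\varepsilon=0$ follows by monotonicity, and the case $\varepsilon>1$ from $\Gamma(\varepsilon)\subset V(Q)$.

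**Proof of (b)** We use the two Łojasiewicz inequalities for a real analytic $f:\mathbb R^d\to\mathbb R$ (Bierstone and Milman, 1988, Section 6).

- **(Ł1)** Each point $v$ has a neighborhood on which $|f-f(v)|^\mu\le M|\nabla f|$, for some $\mu\in(0,1)$ and $M>0$.
- **(Ł2)** If $f^{-1}(0)\ne\emptyset$ and $Q$ is compact, then $\operatorname{dist}(\cdot,f^{-1}(0))\le M|f|^\nu$ on $Q$, for some $\nu,M>0$.

By (Ł1), each $v\in Q\cap\mathsf S$ has an open neighborhood on which $|V-V(v)|\le1$, and hence $|V-V(v)|\le M|\nabla V|$. Cover $Q\cap\mathsf S$ by finitely many of these neighborhoods, and let $F$ be the set of the corresponding values $V(v)$. If $Q\cap\mathsf S=\emptyset$, let $F$ be a single point, chosen in $V(\mathsf S)$ when $\mathsf S\ne\emptyset$. On the uncovered part of $Q$, which is compact, $|\nabla V|$ is bounded away from zero. Consequently,

$$
\operatorname{dist}(V(x),F)\le C|\nabla V(x)|\qquad\text{for all }x\in Q.
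$$

As $F$ is finite, this gives $\operatorname{Leb}\Gamma(\varepsilon)\le C\varepsilon$. It also gives the first bound in (5). The second is (Ł2) for $f=|\nabla V|^2$. The exponent can be lowered into $(0,1]$ because $\nabla V$ is bounded on $Q$. ∎

### A.3 Proof of Theorem 1

We use throughout that $\limsup_n f(s_n)=\max_\Omega f$ for every continuous $f$.

**Proof of (II)** Lemmas 4 and 5(a) give

$$
|I|\le\operatorname{Leb}\Gamma(c_0\beta)\le C\beta^q,\qquad\max_\Omega|\nabla V|^2\le C(\beta^2+\beta^q).
$$

The first inequality is the oscillation bound. If $\beta\le1$, the second gives the gradient bound, since $0<q\le1$. If $\beta>1$, the gradient bound holds as soon as $K_Q\ge\max_Q|\nabla V|$.

**Proof of (I)** With the convention $\sup\emptyset=0$, define

$$
\psi_Q(t)\triangleq\sup\{\operatorname{dist}(x,\mathsf S):x\in Q,\ |\nabla V(x)|\le K_Qt^{q/2}\}.
$$

This function is finite and nondecreasing, and $\psi_Q(0)=0$. Any sequence in the compact set $Q$ along which $\nabla V\to0$ has all its cluster points in $\mathsf S$, so $\psi_Q(t)\to0$ as $t\to0$. By (II), every $x\in\Omega$ satisfies $\operatorname{dist}(x,\mathsf S)\le\psi_Q(\beta)$.

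**Proof of (III)** By Lemma 5(b), the proof of (II) applies with $q$ replaced by $1$. Hence $\max_\Omega|\nabla V|\le C\beta^{1/2}$. Since $V(\Omega)\subset I\subset\Gamma(c_0\beta)$, the first bound in (5) gives

$$
\max_{x\in\Omega}\operatorname{dist}(V(x),V(\mathsf S))\le C\beta.
$$

Finally, the second bound in (5) gives $\max_{x\in\Omega}\operatorname{dist}(x,\mathsf S)\le C\beta^{\alpha/2}$. We take $r_Q=\alpha/2$, and $L_Q$ equal to the largest of these three constants. ∎
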